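# On the Critical Dimension of Mao's Test for Complete Independence of Non-Normal Random Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ independent observations of a $p$-dimensional random vector whose components are independent with a common distribution $F$. For normal $F$, Chang and Qi (2017) proved that a chi-square approximation to Mao's test statistic is valid as $n\to\infty$ with no restriction on $p$. We show that their theorem holds for no other distribution. For every nondegenerate non-normal $F$, the size of the test tends to one once $p$ exceeds a power of $n$ that depends on $F$.

When such an $F$ has a finite third absolute moment, we find a critical dimension $N_n$. The approximation is valid if and only if $p=o(N_n)$, and the size at nominal level $\alpha$ is $\Phi(p/N_n-z_\alpha)+o(1)$ uniformly in $p$. Under further moment or regular variation conditions we obtain the exact asymptotics of $N_n$. For example, $N_n\sim 2n^2/\kappa_4^2$ if the excess kurtosis $\kappa_4$ is finite and nonzero. If $\kappa_4=0$, the skewness $\kappa_3$ is nonzero and the fifth moment is finite, then $N_n\sim n^3/(5\kappa_3^4)$.

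## 1 Introduction

Data from genetics, imaging and finance often have far more variables than observations. A limit theorem that places no condition on the dimension is attractive for such data. Several theorems of this kind assume normality, and it is natural to ask how much of their range survives without it.

Let $\mathbf x_a=(x_{a1},\dots,x_{ap})'$, $1\le a\le n$, be a random sample, and let $\bar x_i=n^{-1}\sum_a x_{ai}$. The hypothesis of complete independence states that the $p$ components are independent. It is commonly tested with the sample correlations
$$
r_{ij}=\frac{\sum_a(x_{ai}-\bar x_i)(x_{aj}-\bar x_j)}{\sqrt{\sum_a(x_{ai}-\bar x_i)^2\sum_a(x_{aj}-\bar x_j)^2}} .
$$
Schott (2005) and Mao (2014) propose, respectively,
$$
t_{np}=\sum_{1\le j<i\le p}r_{ij}^2\qquad\text{and}\qquad T_{np}=\sum_{1\le j<i\le p}\frac{r_{ij}^2}{1-r_{ij}^2}.
$$
Both prove asymptotic normality for normal data when $p/n$ has a positive finite limit. Chen and Mudholkar (1990) study the corresponding sum of squared Fisher $z$-transforms.

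Chang and Qi (2017) remove the condition on $p/n$. Let $T^*_{np}$ be $T_{np}$ standardized by its null mean and variance for normal data, and put
$$
T^c_{np}=\sqrt{p(p-1)}\,T^*_{np}+\tfrac12p(p-1). \tag{1.1}
$$
For independent normal components they show that $T^*_{np}\overset d\to N(0,1)$ whenever $n,p\to\infty$. They also show that
$$
\sup_x\left|P(T^c_{np}\le x)-P(\chi^2_{p(p-1)/2}\le x)\right|\to0\quad\text{as }n\to\infty \tag{1.2}
$$
for every sequence $p=p_n\ge2$. They prove the same statements for $t_{np}$, and the two tests perform almost identically in their simulations.

For Schott's statistic, normality is known to be inessential. Gao et al. (2017) treat finite fourth moments when $p$ and $n$ are proportional. For regularly varying tails, Chen, Pan and Wang (2026) allow any $p\to\infty$ when the tail index exceeds 5. Heiny, Hu and Seo (2026) do so for symmetric laws and uncentered correlations when the index exceeds 3. These results rest on the fact that $Er_{12}^2$ does not depend on the population.

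Higher moments of $r_{12}$ do depend on the population, as Pitman's (1937) formula for the fourth moment already shows. Zhao, Wang and Feng (2026) report simulations in which tests based on powers of Pearson correlations are oversized for heavy-tailed data. We know of no earlier result that determines the range of $p$ in which Mao's test is valid for a non-normal population.

In this paper we show that (1.2) holds for all sequences $p_n$ only if the population is normal. For every non-normal population with a finite third absolute moment, we determine exactly which sequences satisfy (1.2). The failure comes from a bias that is nonnegative for each pair and accumulates over the $p(p-1)/2$ pairs. This bias can be of arbitrarily high order in $1/n$, and most of the work consists in finding its leading term.

A classical relative of the first result is the characterization of normality by the uniform distribution of the studentized residual vector; see Zinger and Linnik (1964). Our proofs measure, through even moments, how far that vector is from uniform.

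Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs.

## 2 Main Results

We give three theorems. The first shows that normality is necessary, the second identifies the critical dimension, and the third evaluates it.

Throughout, the $x_{ai}$ are i.i.d. copies of a nondegenerate random variable $X$ with distribution $F$. Each component may also be given its own location and scale, since this does not change the $r_{ij}$. When $EX^2<\infty$ we take $EX=0$ and $EX^2=1$. We write $E_0$ and $\operatorname{Var}_0$ for moments computed with normal $F$. Let $\Phi$ be the standard normal distribution function, and let $z_\alpha$ and $\chi^2_\alpha(\cdot)$ be upper $\alpha$ quantiles, where $0<\alpha<1$.

We treat a class of statistics at once. Let
$$
h(r)=\sum_{k\ge1}a_kr^{2k},\qquad a_1=1,\quad a_k>0,\quad \sup_k a_k<\infty. \tag{2.1}
$$
For $n\ge7$ define
$$
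T_{np}=\sum_{j<i}h(r_{ij}),\qquad T^*_{np}=\frac{T_{np}-\binom p2E_0h(r_{12})}{\sigma_{np}},\qquad \sigma_{np}^2=\binom p2\operatorname{Var}_0h(r_{12}),
$$
and define $T^c_{np}$ by (1.1). Mao's statistic has $a_k=1$ for all $k$. The sum of squared $z$-transforms has $a_k=k^{-1}\sum_{j\le k}(2j-1)^{-1}$, and is here given its exact normal-theory standardization.

Discrete distributions are allowed. If a column of the data is constant, we replace it by an independent normal sample. If some $|r_{ij}|=1$, then $T_{np}$ may equal $+\infty$.

The first theorem needs no moment condition.

**Theorem 2.1.** *Assume (2.1), and let $F$ be nondegenerate and not normal. There is a finite $K=K(F)$ such that*
$$
T^*_{np}\to+\infty\quad\text{in probability} \tag{2.2}
$$
*for every sequence $p=p_n\ge n^K$. If $EX^4=\infty$, or if the excess kurtosis is finite and nonzero, then (2.2) holds whenever $p_n/n^2\to\infty$.*

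Under (2.2), both the normal and the chi-square calibration reject a true hypothesis with probability tending to one. With the theorem of Chang and Qi, this shows that Mao's statistic satisfies (1.2) for all sequences $p_n\ge2$ if and only if $F$ is normal.

To locate the failure, put $M_n=\lceil e^{\sqrt n}\rceil$ and
$$
d_{nk}=Er_{12}^{2k}-E_0r_{12}^{2k},\qquad b_n=\sum_{k=2}^{M_n}a_kd_{nk},\qquad N_n=\frac{2}{nb_n}. \tag{2.3}
$$
The series is truncated because $Eh(r_{12})$ can be infinite. We call $N_n$ the *critical dimension*.

**Theorem 2.2.** *Assume (2.1). Let $F$ be non-normal with $E|X|^3<\infty$. Then $N_n/n\to\infty$ and $N_n=O(n^K)$ for some finite $K$. Moreover:*

*(i) If $p_n\to\infty$ and $p_n/N_n\to\lambda\in[0,\infty)$, then $T^*_{np}\overset d\to N(\lambda,1)$. If $p_n/N_n\to\infty$, then (2.2) holds.*

*(ii) A sequence $p_n\ge2$ satisfies (1.2) if and only if $p_n/N_n\to0$.*

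*(iii) As $n\to\infty$,*
$$
\sup_{p\ge2}\left|P\Big(T^c_{np}\ge\chi^2_\alpha\big(p(p-1)/2\big)\Big)-\Phi\Big(\frac p{N_n}-z_\alpha\Big)\right|\to0 .
$$

We next evaluate $N_n$. Let $\kappa_q$ be the $q$th cumulant of $X$, defined when $E|X|^q<\infty$. Let $q_e$ be the least even $q\ge4$ for which $\kappa_q$ exists and is nonzero. Let $q_o$ be the least odd $q\ge3$ with this property. In each case the value is $\infty$ if there is no such $q$. Put
$$
s_0=\min(q_e,\,2q_o-1),\qquad \gamma=\sup\{s:E|X|^s<\infty\}.
$$

**Theorem 2.3.** *Assume the conditions of Theorem 2.2.*

*(i) If $s_0=q_e=q<\infty$, then*
$$
N_n\sim\frac{2n^{q-2}}{A_q\kappa_q^2},\qquad A_q=\sum_{k=2}^{q/2}a_k\binom{q/2-1}{k-1}^2 .
$$

*(ii) If $s_0=2q-1$ with $q=q_o<\infty$, and $E|X|^{2q-1}<\infty$, then*
$$
N_n\sim\frac{2n^{2q-3}}{B_q\kappa_q^4},\qquad 
B_q=\frac12\sum_{u,v=0}^{(q-3)/2}a_{q-u-v}\binom{2(q-u-v)}{q-2u}\left(\frac{(q-1)!}{(q-1-u-v)!\,u!\,v!}\right)^2 .
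$$

*(iii) If $P(|X|>x)$ is regularly varying with index $-\gamma$, where $3<\gamma<s_0$ and $\gamma$ is not an even integer, then*
$$
N_n\sim\frac{2}{C_\gamma\,n^2P(|X|>\sqrt n)^2},\qquad 
C_\gamma=\sum_{k\ge2}a_k\left(\frac{\Gamma(1+\gamma/2)\Gamma(k-\gamma/2)}{\Gamma(k)}\right)^2 .
$$

*(iv) With no further condition on $F$,*
$$
\liminf_{n\to\infty}\frac{\log N_n}{\log n}=\min(q_e-2,\ 2q_o-3,\ \gamma-2).
$$

Thus (1.2) holds for $p_n\sim n^c$ when $c>0$ is below the exponent in (iv), and fails when $c$ is above it. When $E|X|^3=\infty$, Theorem 2.1 still applies, but we do not determine the exact range.

## 3 Examples

In this section $T_{np}$ is Mao's statistic, so that $A_q=\binom{q-2}{q/2-1}-1$ and $B_3=10$. Table 1 follows from Theorem 2.3.

**Table 1.** Critical dimension of Mao's test.

| Distribution | Determining quantity | Asymptotic value of $N_n$ |
|---|---|---|
| Student's $t_\gamma$, $3<\gamma<4$ | tail index $\gamma$ | constant $\times\,n^{\gamma-2}$ |
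| Exponential | $\kappa_4=6$ | $n^2/18$ |
| Laplace | $\kappa_4=3$ | $2n^2/9$ |
| Uniform | $\kappa_4=-6/5$ | $25n^2/18$ |
| Bernoulli with variance $1/6$ | $\kappa_4=0,\ \kappa_3^2=2$ | $n^3/20$ |
| Masses $\frac16,\frac23,\frac16$ at $-\sqrt3,0,\sqrt3$ | $\kappa_6=-6$ | $n^4/90$ |

At nominal level $0.05$, the limiting sizes for $p/N_n\to 0.5,\ 1,\ 2,\ 3$ are approximately $0.13,\ 0.26,\ 0.64,\ 0.91$. These are limits and not simulated sizes. Schott's test has limiting size $0.05$ in every row of the table for every $p_n\to\infty$; see Lemma 4.5. The two tests therefore differ sharply for non-normal data in high dimensions.

The exponent $K$ in Theorem 2.1 cannot be chosen independently of $F$. Let $F$ be the $m$-point Gauss quadrature rule for the standard normal law, $m\ge2$. It is symmetric, its first $2m-1$ moments are normal, and $\kappa_{2m}=-m!$. Hence
$$
N_n\sim\frac{2n^{2m-2}}{(m!)^2\left\{\binom{2m-2}{m-1}-1\right\}} .
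$$
Adding an independent normal variable and rescaling gives an example with a smooth positive density and the same exponent.

## 4 Proofs

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\mathcal H=\{u:\sum_au_a=0\}$. For a generic column $\mathbf X=(X_1,\dots,X_n)'$ of the data, write
$$
S=\|\Pi\mathbf X\|^2,\qquad \mathbf w=(w_1,\dots,w_n)'=\Pi\mathbf X/\sqrt S,\qquad U=1+S/n .
$$
If $S=0$, our convention makes $\mathbf w$ uniform on the unit sphere of $\mathcal H$. For normal data $\mathbf w$ is also uniform on this sphere. Let $S_i,\mathbf w_i,U_i$ be the corresponding quantities for column $i$. Then $r_{ij}=\mathbf w_i'\mathbf w_j$, and we write $r=r_{12}$.

Tensors carry the Euclidean norm. Positive constants $c,C$ may change from line to line and do not depend on $n$ or $p$.

For normal data, $r^2$ has the Beta$(1/2,(n-2)/2)$ distribution. Hence, for fixed $j\ge0$,
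$$
E_0\frac{r^{2j}}{(1-r^2)^2}=O(n^{-j}),\qquad E_0h(r)\sim\frac1n,\qquad \operatorname{Var}_0h(r)\sim\frac2{n^2}. \tag{4.1}
$$

We need five lemmas. Identity (4.2) below is the standard argument for the inequality of Sidel'nikov (1974).

**Lemma 4.1.** *For every $F$, we have $d_{n1}=0$ and*
$$
d_{nk}=\|E\mathbf w^{\otimes2k}-E_0\mathbf w^{\otimes2k}\|^2\ge0. \tag{4.2}
$$
*Let $v(r)=\sum_{k=1}^Mc_kr^{2k}$ with $c_k\ge0$. Put $b=\sum_kc_kd_{nk}$ and $V=\sum_{j<i}v(r_{ij})$. Then*
$$
\operatorname{Var}V\le p^2Ev(r)^2+p^3b\,\{Ev(r)^2\}^{1/2}. \tag{4.3}
$$

**Proof.** Exchangeability, $\sum_aw_a=0$ and $\|\mathbf w\|=1$ give $E\mathbf w\mathbf w'=\Pi/(n-1)$. Thus $d_{n1}=0$.

Put $\Psi(u)=\bigoplus_k\sqrt{c_k}\,u^{\otimes2k}$, so that $v(r)=\langle\Psi(\mathbf w_1),\Psi(\mathbf w_2)\rangle$. By rotation invariance, $\langle\Psi(u),E_0\Psi(\mathbf w)\rangle=E_0v(r)$ for every unit $u\in\mathcal H$. Therefore $\delta=E\Psi(\mathbf w)-E_0\Psi(\mathbf w)$ satisfies
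$$
\|\delta\|^2=Ev(r)-E_0v(r)=b .
$$
This includes (4.2).

Next, $E(v(r)\mid\mathbf w_1)=E_0v(r)+\langle\Psi(\mathbf w_1),\delta\rangle$, and
$$
E\langle\Psi(\mathbf w),\delta\rangle^2\le\|\delta\|^2\,\big\|E\{\Psi(\mathbf w)\otimes\Psi(\mathbf w)\}\big\|=b\{Ev(r)^2\}^{1/2}.
$$
Now (4.3) follows from
$$
\operatorname{Var}V=\binom p2\operatorname{Var}v(r)+p(p-1)(p-2)\operatorname{Var}E(v(r)\mid\mathbf w_1).\qquad\blacksquare
$$

The next lemma controls high powers of $r$ and the possible singularity of $h$ at $\pm1$.

**Lemma 4.2.** *Assume $EX^2=1$. There is an event $\mathcal G_{12}$, determined by the first two columns, with $P(\mathcal G_{12}^c)\le Ce^{-cn}$, on which*
$$
\min(S_1,S_2)\ge cn,\qquad (1-r^2)^{-2}\le CU_1U_2. \tag{4.4}
$$
*For a fixed integer $j\ge2$ and a fixed even $L\ge2$,*
$$
E(r^LU_1U_2)\le C\big(n\rho_{nj}^2+n^{-L/(j-1)}\big),\qquad 
\rho_{nj}=E\left[\min\Big(1,\frac{|X|}{\sqrt n}\Big)^j\Big(1+\frac{X^2}n\Big)\right]. \tag{4.5}
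$$

**Proof.** Let $\mathbf A$ be the $2\times2$ matrix of centered sums of squares and products of the first two columns. Put
$$
D_a=2^{-1/2}(x_{2a,1}-x_{2a-1,1},\ x_{2a,2}-x_{2a-1,2})' .
$$
Bessel's inequality gives $\mathbf A\succeq\sum_{a\le n/2}D_aD_a'$. The $D_a$ are i.i.d. with $ED_aD_a'=I_2$.

Choose $B$ so that $E[D_aD_a';\|D_a\|\le B]\succeq I_2/2$, and apply Hoeffding's inequality to the entries of the truncated sum. This shows that $\mathcal G_{12}=\{\lambda_{\min}(\mathbf A)\ge cn\}$ has the required probability. On this event $S_1,S_2\ge cn$, and
$$
1-r^2=\frac{\det\mathbf A}{S_1S_2}\ge\frac{cn\max(S_1,S_2)}{S_1S_2}\ge\frac{cn}{\sqrt{S_1S_2}}.
$$
This proves (4.4).

By independence,
$$
E(r^LU_1U_2)=\sum_{a_1,\dots,a_L}\{E(w_{a_1}\cdots w_{a_L}U)\}^2 .
$$
There are $O(n^m)$ terms with $m$ distinct indices. Let their multiplicities be $l_1\ge\dots\ge l_m$.

The sum of $w_{a_2}^{l_2}\cdots w_{a_m}^{l_m}$ over distinct $a_2,\dots,a_m\ge2$ is a fixed polynomial in the power sums $\sum_{a\ge2}w_a^l$, $l\ge1$. Each power sum has absolute value at most one; for $l=1$ it equals $-w_1$. Exchangeability therefore gives
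$$
|E(w_1^{l_1}\cdots w_m^{l_m}U)|\le Cn^{1-m}E(|w_1|^{l_1}U).
$$
Summing over all $m$ indices in the same way gives the alternative bound $Cn^{-m}$.

Use the first bound when $l_1\ge j$. Otherwise $m\ge L/(j-1)$, and we use the second. The result is
$$
E(r^LU_1U_2)\le Cn\{E(|w_1|^jU)\}^2+Cn^{-L/(j-1)} .
$$

Finally, $\sum_a|X_a-\bar X|^j\le2^j\sum_a|X_a|^j$. Hence on $\{S\ge cn\}$,
$$
\sum_a|w_a|^j\le\min\Big(1,\ C\sum_a|X_a/\sqrt n|^j\Big)\le C\sum_a\min(1,|X_a|/\sqrt n)^j .
$$
We have $U\le1+\sum_aX_a^2/n$, and $U$ is bounded on $\{S<cn\}$. Thus $E(|w_1|^jU)\le C\rho_{nj}+Ce^{-cn}$, which proves (4.5). $\blacksquare$

If $2\le s<j$ and $E|X|^s<\infty$, dominated convergence gives
$$
\rho_{nj}=o(n^{-s/2}). \tag{4.6}
$$
Also $d_{nk}\le Er^{2k}$, and $u^i(1-u)\le1/i$ on $[0,1]$. So (4.4) implies, for $k_1>L/2$,
$$
\sum_{k=k_1}^{M_n}a_kd_{nk}\le\frac{C}{k_1-L/2}\,E(r^LU_1U_2)+CM_ne^{-cn}, \tag{4.7}
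$$
where $C$ does not depend on $k_1$.

Let $\Delta$ be the signed measure $F-\Phi$.

**Lemma 4.3.** *Let $q\ge2$ be real with $E|X|^q<\infty$. Let $f$ be smooth with $\|f\|_*=\max_{0\le i\le\lceil q\rceil}\sup|f^{(i)}|<\infty$. Suppose that either $f$ is even and $q\le s_0$, or $f$ is odd and $q\le q_o$. Then*
$$
\left|\int f(\sqrt t\,x)\,\Delta(dx)\right|\le C\|f\|_*\,t^{q/2},\qquad t>0 .
$$
*As $t\to0$, the integral divided by $t^{q/2}$ tends to $\kappa_qf^{(q)}(0)/q!$ if $f$ is even and $q=q_e$, or if $f$ is odd and $q=q_o$. Otherwise it tends to zero.*

**Proof.** Express moments in terms of cumulants. For odd $j$ with $3\le j\le q_o$, we have $\int x^jd\Delta=\kappa_j$ whenever the moment exists. The same holds for even $j$ with $4\le j\le s_0$, because a nonzero product of two odd cumulants has order at least $2q_o>s_0$. The integral vanishes for $j=0,1,2$.

Thus the Taylor terms of $f$ of degree less than $q$ integrate to zero. The remainder at $y$ is bounded by $C\|f\|_*|y|^q$ for all real $y$. This gives the bound, and dominated convergence gives the limit. $\blacksquare$

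Call a finite number $s$ *admissible* if $3\le s\le s_0$ and $E|X|^s<\infty$. With $y=x\sqrt{\tau/n}$, define
$$
m_j(\tau)=\int y^je^{-y^2}\Delta(dx).
$$
For $k\ge2$, and for odd $i,j\ge3$ with $i+j=2k$, put
$$
\xi_{nk}=\frac1{\Gamma(k)}\int_0^\infty m_{2k}(\tau)e^{-\tau}\frac{d\tau}\tau=\int\Big(\frac{x^2}{n+x^2}\Big)^k\Delta(dx),
$$
$$
\eta_{nij}=\frac1{\Gamma(k)}\int_0^\infty m_i(\tau)m_j(\tau)e^{-\tau}\frac{d\tau}\tau .
$$

The following expansion is the main step. Its proof starts from a gamma integral that is commonly used for self-normalized moments; see Albrecher and Teugels (2007).

**Lemma 4.4.** *For admissible $s$ and fixed $k\ge2$,*
$$
\sqrt{d_{nk}}=\Bigg(n\xi_{nk}^2+\frac{n^2}2\sum_{\substack{i+j=2k\\ i,j\ge3\text{ odd}}}\binom{2k}i\eta_{nij}^2\Bigg)^{1/2}+O\big(n^{-s/2}(\log n)^C\big). \tag{4.8}
$$

**Proof.**

*Step 1: reduction to independent coordinates.* Let $\varphi$ be the standard normal density, and let
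$$
\mathcal D=\{(\tau,z):0<\tau\le(\log n)^2,\ |z|\le3\log n\}.
$$
Put $t=\tau/n$, $\zeta=z\sqrt{2/n}$, $\mathbf y=\sqrt t\,\mathbf X$ and $g(y)=e^{-y^2+\zeta y}$. Completing the square gives
$$
\varphi(z)\prod_ag(y_a)=e^{-tS}\varphi(z-\sqrt{2\tau}\,\bar X).
$$
Consequently
$$
\frac1{\Gamma(k)}\iint_{\mathcal D}(\Pi\mathbf y)^{\otimes2k}\prod_ag(y_a)\,\varphi(z)\,dz\,\frac{d\tau}\tau=\omega\,\mathbf w^{\otimes2k}, \tag{4.9}
$$
where
$$
\omega=\frac1{\Gamma(k)}\iint_{\mathcal D}(tS)^ke^{-tS}\varphi(z-\sqrt{2\tau}\,\bar X)\,dz\,\frac{d\tau}\tau\in[0,1].
$$
On $\{S\ge cn,\ |\bar X|\le1\}$ we have $1-\omega\le Ce^{-c(\log n)^2}$. The Marcinkiewicz–Zygmund inequality gives $P(|\bar X|>1)\le E|\bar X|^s=O(n^{-s/2})$. With Lemma 4.2, this yields $E(1-\omega)=O(n^{-s/2})$.

Let $Z=Eg(y_1)$. Tilt the law of $y_1$ by the density $g/Z$, and let $\Lambda_j$ be $\sqrt n$ times the $j$th cumulant of the tilted law. Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. For a partition $\pi$ of $\{1,\dots,2k\}$ with $|\pi|$ blocks, define
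$$
J_\pi=n^{-|\pi|/2}\bigotimes_{B\in\pi}\ \sum_{a=1}^n(\Pi\mathbf e_a)^{\otimes B},
$$
where the factor indexed by $B$ occupies the tensor positions in $B$. Since $\sum_a\Pi\mathbf e_a=0$, we have $J_\pi=0$ if $\pi$ has a singleton. From now on partitions have no singletons.

Take expectations in (4.9), and apply the moment–cumulant formula to the independent tilted coordinates. This gives
$$
\Big\|E\mathbf w^{\otimes2k}-\sum_\pi c_\pi J_\pi\Big\|=O(n^{-s/2}),\qquad 
c_\pi=\frac1{\Gamma(k)}\iint_{\mathcal D}Z^n\prod_{B\in\pi}\Lambda_{|B|}\ \varphi(z)\,dz\,\frac{d\tau}\tau . \tag{4.10}
$$
The bounds in Step 3 show that each integral converges absolutely.

*Step 2: the tensors $J_\pi$ are almost orthonormal.* We claim that
$$
\langle J_\pi,J_{\pi'}\rangle=\mathbf 1\{\pi=\pi'\}+O(n^{-1/2}). \tag{4.11}
$$
For $\pi=\pi'$ the inner product is $\prod_B\big(n^{-1}\sum_{a,b}\Pi_{ab}^{|B|}\big)=1+O(1/n)$.

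For $\pi\ne\pi'$, form a bipartite multigraph whose vertices are the blocks of $\pi$ and of $\pi'$. Each $l\le2k$ gives an edge joining the two blocks that contain $l$. Up to the factor $n^{-(|\pi|+|\pi'|)/2}$, the inner product is a sum over all labellings of the vertices by $1,\dots,n$. Each edge with end labels $a,b$ contributes the factor $\Pi_{ab}=\mathbf 1\{a=b\}-1/n$.

Expand this product. Choosing $-1/n$ deletes an edge and creates at most one more connected component. The sum is therefore $O(n^m)$, where $m$ is the number of components of the graph. Since $\pi\neq\pi'$, we have $2m\le|\pi|+|\pi'|-1$. This proves (4.11).

Let $\mathcal P$ be the span of those $J_\pi$ for which $\pi$ is a pairing. Wick's formula shows that $E_0\mathbf w^{\otimes2k}\in\mathcal P$. For a pairing, $\langle u^{\otimes2k},J_\pi\rangle$ has the same value for all unit $u\in\mathcal H$. Hence $E\mathbf w^{\otimes2k}-E_0\mathbf w^{\otimes2k}$ is orthogonal to $\mathcal P$.

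By (4.2), $\sqrt{d_{nk}}$ is thus the distance from $E\mathbf w^{\otimes2k}$ to $\mathcal P$. Now (4.10) and (4.11) give
$$
\sqrt{d_{nk}}=\big(1+O(n^{-1/2})\big)\Big(\sum_{\pi\text{ not a pairing}}c_\pi^2\Big)^{1/2}+O(n^{-s/2}). \tag{4.12}
$$

*Step 3: the tilted cumulants.* Put
$$
\theta=n^{-1/2},\qquad \varepsilon=n^{(1-s)/4}.
$$
Then $\varepsilon\le\theta$ and $\theta\varepsilon^2=n^{-s/2}$. We write $\tilde O(\cdot)$ for a bound that holds uniformly on $\mathcal D$ up to a fixed power of $\log n$.

Apply Lemma 4.3 with $q=s$ to even functions and with $q=(s+1)/2\ge2$ to odd functions. For functions with bounded $\|\cdot\|_*$ this gives
$$
\sqrt n\int f(\sqrt t\,x)\,\Delta(dx)=
\begin{cases}\tilde O(\tau\varepsilon^2),&f\text{ even},\\ \tilde O(\tau\varepsilon),&f\text{ odd}.\end{cases} \tag{4.13}
$$
In particular these bounds apply to $\sqrt n\,m_j$.

For normal $X$ the tilted law is $N(\zeta\nu,\nu)$ with $\nu=t/(1+2t)$, and the normalizing constant is $Z_0=(1+2t)^{-1/2}e^{\zeta^2\nu/2}$. Define polynomials $H_j$ by $e^{uy-u^2\nu/2}=\sum_jH_j(y)u^j/j!$, and set
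$$
\psi_j(y,\zeta)=Z_0^{-1}H_j(y-\zeta\nu)g(y),\qquad f_j=\int\psi_j(\sqrt t\,x,\zeta)\,\Delta(dx).
$$
Writing $F=\Phi+\Delta$, we obtain
$$
E\{e^{uy_1}g(y_1)\}=Z_0\,e^{u\zeta\nu+u^2\nu/2}\Big(1+\sum_{j\ge0}f_j\frac{u^j}{j!}\Big). \tag{4.14}
$$

The function $\psi_j(y,\zeta)-y^je^{-y^2}$, and each of its $y$-derivatives, is $O(t+|\zeta|)=\tilde O(\theta)$ uniformly in $y$. Split it into its even and odd parts in $y$ and apply (4.13). This gives
$$
\sqrt nf_j=
\begin{cases}\sqrt n\,m_j+\tilde O(\tau\theta\varepsilon),&j\text{ odd},\\ 
\sqrt n\,m_j+R_j+\tilde O(\tau\theta\varepsilon^2),&j\text{ even},\end{cases}
$$
where $R_j=\tilde O(\tau\theta\varepsilon)$ comes from the odd part. For even $j$ we have $\psi_j(-y,\zeta)=\psi_j(y,-\zeta)$. Hence *$R_j$ is an odd function of $z$*.

Every $f_j$ is $\tilde O(\tau\theta\varepsilon)$. Taking logarithms in (4.14), we find for $2\le j\le2k$ that
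$$
\Lambda_j=\sqrt n\,\nu\,\mathbf 1\{j=2\}+\sqrt nf_j+\tilde O(\tau\theta\varepsilon^2).
$$
Therefore
$$
\begin{aligned}
\Lambda_2&=\sqrt n\,\nu+\tilde O(\tau\theta\varepsilon)&&=\tilde O(\tau\theta),\\
\Lambda_j&=\sqrt n\,m_j+\tilde O(\tau\theta\varepsilon)&&=\tilde O(\tau\varepsilon)&&(j\ge3\text{ odd}),\\
\Lambda_j&=\sqrt n\,m_j+R_j+\tilde O(\tau\theta\varepsilon^2)&&=\tilde O(\tau\theta\varepsilon)&&(j\ge4\text{ even}).
\end{aligned} \tag{4.15}
$$
Moreover $Z=Z_0(1+f_0)$ and $nf_0=\tilde O(\varepsilon)$. So
$$
Z^n=Z_0^n\big(1+\tilde O(\varepsilon)\big),\qquad Z_0^n=e^{-\tau}\big(1+\tilde O(1/n)\big), \tag{4.16}
$$
and $Z_0$ is even in $z$.

*Step 4: the coefficients.* An error $\tilde O(\tau\theta\varepsilon^2)$ in $Z^n\prod_B\Lambda_{|B|}$ changes $c_\pi$ by $\tilde O(n^{-s/2})$. Call a block *large* if it has at least three elements. There are three cases.

(a) Suppose $\pi$ consists of exactly two odd blocks, of sizes $i$ and $j$. By (4.15) and (4.16),
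$$
Z^n\Lambda_i\Lambda_j=ne^{-\tau}m_im_j+\tilde O(\tau\theta\varepsilon^2).
$$
By Lemma 4.3, extending the integral of the main term from $\mathcal D$ to $(0,\infty)\times\mathbb R$ costs $O(e^{-c(\log n)^2})$. Thus $c_\pi=n\eta_{nij}+\tilde O(n^{-s/2})$.

(b) Suppose $\pi$ has at least two large blocks and is not of type (a). Either it has a third block, or both its blocks are even. In both cases (4.15) gives $c_\pi=\tilde O(n^{-s/2})$.

(c) Suppose $\pi$ has exactly one large block. Its size $j$ is even, and the other $m=k-j/2$ blocks are pairs. We have $Z^n\Lambda_2^m=Z_0^n(\sqrt n\,\nu)^m+\tilde O(\varepsilon)$. Hence
$$
Z^n\Lambda_2^m\Lambda_j=Z_0^n(\sqrt n\,\nu)^m(\sqrt n\,m_j+R_j)+\tilde O(\tau\theta\varepsilon^2).
$$
The term containing $R_j$ is odd in $z$ and integrates to zero. If $m\ge1$, the remaining term is $\tilde O(\tau\theta\varepsilon^2)$, so $c_\pi=\tilde O(n^{-s/2})$. If $m=0$, we obtain $c_\pi=\sqrt n\,\xi_{nk}+\tilde O(n^{-s/2})$ as in (a).

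Insert these values in (4.12). Choosing a subset of odd size $i$ counts each partition of type (a) twice, which accounts for the factor $\frac12\binom{2k}i$. By Lemma 4.3 the main term is $O(\varepsilon^2)$, so the factor $1+O(n^{-1/2})$ is absorbed in the remainder. $\blacksquare$

We record three consequences. They follow from Lemma 4.3 and dominated convergence in $\tau$. First, for admissible $s$,
$$
d_{nk}=O(n^{1-s}),\qquad\text{and}\qquad d_{nk}=o(n^{1-s})\ \text{ if }s<s_0. \tag{4.17}
$$

Next take $s=s_0$ and $q$ as in Theorem 2.3(i) or (ii). For $j$ of the same parity as $q$,
$$
n^{q/2}m_j(\tau)\to
\begin{cases}\kappa_q\tau^{q/2}(-1)^u/u!,&j=q-2u,\ u\ge0,\\0,&j>q.\end{cases}
$$
In case (i) the $\eta$ terms in (4.8) are negligible, and
$$
n^{q-1}d_{nk}\to\kappa_q^2\binom{q/2-1}{k-1}^2 . \tag{4.18}
$$
In case (ii) the $\xi$ term is negligible, and
$$
n^{2q-2}d_{nk}\to\frac{\kappa_q^4}2\sum_{\substack{u+v=q-k\\0\le u,v\le(q-3)/2}}\binom{2k}{q-2u}\left(\frac{(q-1)!}{(k-1)!\,u!\,v!}\right)^2 . \tag{4.19}
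$$

The last lemma is a version of the central limit theorems for Schott's statistic cited in Section 1. We include a proof because our hypotheses differ. It uses the martingale of Schott (2005).

**Lemma 4.5.** *If $E|X|^3<\infty$ and $p=p_n\to\infty$, then*
$$
\frac np\Big(t_{np}-\frac{p(p-1)}{2(n-1)}\Big)\overset d\to N(0,1).
$$

**Proof.** Put $Q_{ij}=n\{r_{ij}^2-1/(n-1)\}$, so that $E(Q_{ij}\mid\mathbf w_i)=0$. Since $s_0\ge4$, (4.17) with $s=3$ gives $d_{n2}=o(n^{-2})$. Hence $EQ_{12}^2\to2$. Also $Q_{12}\overset d\to\chi_1^2-1$, which has second moment 2. So the variables $Q_{12}^2$ are uniformly integrable in $n$.

The sums $Y_l=\sum_{j<l}Q_{lj}$ are martingale differences for $\mathcal F_l=\sigma(\mathbf w_1,\dots,\mathbf w_l)$. By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), it suffices to show that, for every $\delta>0$,
$$
p^{-2}\sum_lE[Y_l^2;|Y_l|>\delta p]\to0,\qquad p^{-2}\sum_lE(Y_l^2\mid\mathcal F_{l-1})\overset P\to1. \tag{4.20}
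$$

Given $\mathbf w_l$, the summands of $Y_l$ are i.i.d. and centered. Truncate them at level $B$ and center them again conditionally. This gives $Y_l=Y_l'+Y_l''$ with
$$
E(Y_l')^4\le CB^4p^2,\qquad E(Y_l'')^2\le pE[Q_{12}^2;|Q_{12}|>B].
$$
We have $Y_l^2\mathbf 1\{|Y_l|>\delta p\}\le4(Y_l'')^2+16(Y_l')^4/(\delta p)^2$. Letting $n\to\infty$ and then $B\to\infty$ proves the first limit in (4.20).

Let $\mathbf B_i=\mathbf w_i\mathbf w_i'-\Pi/(n-1)$, so that $Q_{ij}=n\langle\mathbf B_i,\mathbf B_j\rangle$. Define the operator $\mathcal C=nE(\mathbf B_1\otimes\mathbf B_1)$, and put $G_{ij}=n\langle\mathbf B_i,\mathcal C\mathbf B_j\rangle$. Then
$$
\sum_lE(Y_l^2\mid\mathcal F_{l-1})=\sum_j(p-j)G_{jj}+2\sum_{i<j}(p-j)G_{ij}.
$$
The $G_{jj}$ are i.i.d. copies of $E(Q_{12}^2\mid\mathbf w_1)$. They are uniformly integrable, and their mean tends to 2. By the weak law of large numbers, the first sum is $p^2(1+o_P(1))$.

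The terms of the second sum are centered and uncorrelated, and
$$
EG_{12}^2=\operatorname{tr}\mathcal C^4\le\|\mathcal C\|_{\rm op}^2\operatorname{tr}\mathcal C^2=\|\mathcal C\|_{\rm op}^2\,EQ_{12}^2 .
$$
For normal data the operator norm is $2n/(n^2-1)$. Hence (4.2) gives $\|\mathcal C\|_{\rm op}\le2n/(n^2-1)+n\sqrt{d_{n2}}\to0$. The second sum is therefore $o_P(p^2)$, which proves (4.20). $\blacksquare$

**Proof of Theorem 2.1.**

*Step 1.* We show that there are $k\ge2$ and a finite $K_0\ge3$ such that
$$
d_{nk}\ge cn^{-K_0}\quad\text{for all large }n. \tag{4.21}
$$
Keeping only the diagonal entries in (4.2) gives
$$
d_{nk}\ge n\big(Ew_1^{2k}-E_0w_1^{2k}\big)^2,
$$
and $E_0w_1^{2k}=O(n^{-k})$.

Suppose $EX^2=\infty$. Then $Q=n^{-1}\sum_aX_a^2\to\infty$ almost surely. For every $B$,
$$
|\bar X|\le B+Q^{1/2}\big(n^{-1}\#\{a:|X_a|>B\}\big)^{1/2},
$$
so $\bar X^2/Q\to0$. Hence $nw_1^2=(X_1-\bar X)^2/(Q-\bar X^2)\to0$ almost surely. But $E(nw_1^2)=1$, so no subsequence is bounded in $L^2$. Thus $n^2Ew_1^4\to\infty$, and (4.21) holds with $k=2$ and $K_0=3$.

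Suppose $EX^2=1$ and $EX^{2k}=\infty$ for some $k$. Then $\sqrt n\,w_1\to X_1$ almost surely, and Fatou's lemma gives $n^kEw_1^{2k}\to\infty$. So (4.21) holds with $K_0=2k-1$.

Suppose all moments are finite. The normal law is determined by its moments, so $s_0<\infty$. Then (4.18) with $k=q/2$, or (4.19) with $k=q$, gives (4.21).

The first two cases give $K_0=3$ whenever $EX^4=\infty$. Formula (4.18) gives $K_0=3$ whenever $\kappa_4$ exists and is nonzero.

*Step 2.* It remains to prove (2.2) when $p/n^{K_0-1}\to\infty$. Fix an integer $M\ge\max(k,K_0)$, and apply Lemma 4.1 to $v(r)=\sum_{j\le M}a_jr^{2j}$. By (4.21), $npb\to\infty$ and $p^2b\to\infty$.

Since $v(r)\le Cr^2$ and $a_2>0$,
$$
Ev(r)^2\le C(n^{-2}+d_{n2})\le C(n^{-2}+b).
$$
Thus (4.3) gives
$$
\frac{\operatorname{Var}V}{(p^2b)^2}\le C\left(\frac1{(npb)^2}+\frac1{p^2b}+\frac1{npb}+\frac1{p\sqrt b}\right)\to0 .
$$
By (4.1), $E_0h(r)-E_0v(r)=O(n^{-M-1})=o(b)$ and $\sigma_{np}\sim p/n$. Since $T_{np}\ge V$, we conclude that $T^*_{np}\ge(\frac12+o_P(1))\,npb$. This proves (2.2). $\blacksquare$

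**Proof of Theorem 2.2.** By (4.21), $b_n\ge cn^{-K_0}$, so $N_n$ is polynomially bounded. Taking $j=4$, $L=8$ and $s=3$ in (4.5) and (4.6) gives
$$
E(r^8U_1U_2)=o(n^{-2}). \tag{4.22}
$$
Together with (4.7) and (4.17), this shows that $b_n=o(n^{-2})$. Hence $N_n/n\to\infty$.

(i) In both cases $p\to\infty$. Put $v_n(r)=\sum_{k=2}^{M_n}a_kr^{2k}$, and write
$$
T_{np}=t_{np}+V+R,\qquad V=\sum_{j<i}v_n(r_{ij}),\quad R\ge0 .
$$
By (4.4) and (4.22),
$$
Ev_n(r)^2\le CE(r^8U_1U_2)+CM_n^2e^{-cn}=o(n^{-2}).
$$
So (4.3) gives $\operatorname{Var}V/\sigma_{np}^2=o(1+p/N_n)$.

The omitted part of the series satisfies
$$
\sum_{k>M_n}a_kr^{2k}\le CM_n^{-1}(1-r^2)^{-2}. \tag{4.23}
$$
Its $E_0$-expectation is $O(1/M_n)=o(b_n)$. Since $\binom p2b_n/\sigma_{np}\sim p/N_n$, we obtain
$$
T^*_{np}=\frac{t_{np}-Et_{np}}{\sigma_{np}}+(1+o_P(1))\frac p{N_n}+o_P(1)+\frac R{\sigma_{np}} .
$$
The first term is asymptotically standard normal by Lemma 4.5. If $p/N_n\to\infty$, then (2.2) follows because $R\ge0$.

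If $p/N_n\to\lambda<\infty$, then $p$ is polynomially bounded. Let $\mathcal G$ be the intersection of the events of Lemma 4.2 over all pairs of columns. Then $P(\mathcal G^c)\le Cp^2e^{-cn}\to0$. By (4.4) and (4.23), $E[R;\mathcal G]\le Cp^2/M_n$. Hence $R/\sigma_{np}\overset P\to0$, and the limit is $N(\lambda,1)$.

(ii) and (iii). We use the subsequence argument of Chang and Qi (2017). Every subsequence of a sequence $p_n\ge2$ has a further subsequence of one of two kinds.

On the first kind, $p$ is constant, so $p/N_n\to0$. By the multivariate central limit theorem, the $\sqrt n\,r_{ij}$ converge jointly to independent standard normal variables. By (2.1) and (4.1), $T^c_{np}\overset d\to\chi^2_{p(p-1)/2}$. So (1.2) holds and the size tends to $\alpha$.

On the second kind, $p\to\infty$ and $p/N_n\to\lambda\in[0,\infty]$. The standardized chi-square distribution tends to $N(0,1)$. By (i), the left side of (1.2) tends to $\sup_x|\Phi(x-\lambda)-\Phi(x)|$, which vanishes only for $\lambda=0$. The size tends to $\Phi(\lambda-z_\alpha)$.

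This proves (ii). Applying it to a sequence $p_n$ that attains the supremum in (iii) to within $1/n$ proves (iii). $\blacksquare$

**Proof of Theorem 2.3.** Let $s$ be admissible. Choose an integer $j>s$ and an even $L>s(j-1)$. By (4.5) and (4.6),
$$
E(r^LU_1U_2)=o(n^{1-s}). \tag{4.24}
$$

(i) and (ii). Take $s=s_0$. By (4.7) and (4.24), the terms of $b_n$ with $k>L/2$ sum to $o(n^{1-s_0})$. Summing (4.18) or (4.19) over the remaining terms gives
$$
b_n\sim A_q\kappa_q^2n^{1-q}\qquad\text{or}\qquad b_n\sim B_q\kappa_q^4n^{2-2q},
$$
respectively. These are the stated formulas for $N_n$.

(iii) Put $P_n=P(X^2>n)$, $\beta=\gamma/2$ and $m=\lfloor\beta\rfloor$. Then $P_n=n^{-\beta+o(1)}$.

Choose an admissible $s>\gamma-1/2$. The remainder in (4.8) is then $o(\sqrt nP_n)$. Next choose $q$ with $(\gamma+1)/2<q<\min(q_o,\gamma)$. Lemma 4.3 gives $n\eta_{nij}=O(n^{1-q})=o(\sqrt nP_n)$. It remains to evaluate $\xi_{nk}$.

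Let $f(u)=(u/(1+u))^k$, and let $\tilde f$ be $f$ minus its Taylor polynomial of degree $m$ at zero. The even moments of $X$ up to order $2m$ are normal. Hence
$$
\xi_{nk}=\int_0^\infty\tilde f'(u)P(X^2>nu)\,du+O(n^{-m-1}),\qquad|\tilde f'(u)|\le C\min(u^m,u^{m-1}).
$$
Potter's bounds (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6) state that, for each $\delta>0$ and some $x_0$,
$$
P(X^2>nu)/P_n\le2\max(u^{-\beta+\delta},u^{-\beta-\delta})\qquad\text{when }n,\,nu\ge x_0 .
$$
The range $u<x_0/n$ contributes $O(n^{-m-1})$ to the integral. Since $m<\beta<m+1$, dominated convergence gives
$$
\frac{\xi_{nk}}{P_n}\to\int_0^\infty\tilde f'(u)u^{-\beta}du=\frac{\Gamma(1+\beta)\Gamma(k-\beta)}{\Gamma(k)} .
$$
For $k>\beta$ the last equality is a beta integral; this constant also occurs in Albrecher and Teugels (2007). For $k<\beta$ it follows by $m$ integrations by parts, which reduce the integral to the analytic continuation in $\beta$ of the same beta integral.

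Therefore $d_{nk}/(nP_n^2)$ tends to the square of this constant for each $k$. To sum over $k$, fix $j>\gamma$. By Karamata's theorem,
$$
E[|X|^j;|X|\le\sqrt n]=O(n^{j/2}P_n),\qquad E[X^2;|X|>\sqrt n]=O(nP_n).
$$
Thus $\rho_{nj}=O(P_n)$. For a large fixed $L$, (4.5) and (4.7) give
$$
\limsup_{n\to\infty}\frac1{nP_n^2}\sum_{k=k_1}^{M_n}a_kd_{nk}\le\frac C{k_1-L/2}.
$$
Letting $k_1\to\infty$ yields $b_n\sim C_\gamma nP_n^2$.

(iv) By (4.7), (4.17) and (4.24), $b_n=O(n^{1-s})$ for every admissible $s$. The lower limit in (iv) is therefore at least $\min(s_0,\gamma)-2$. If $s_0<\gamma$, equality follows from (i) or (ii).

Suppose $\gamma\le s_0$. Then $\gamma<\infty$, because $F$ is not normal. Fix $\delta\in(0,1/4)$. Since $E|X|^{\gamma+\delta/2}=\infty$, we have $P(X^2>n)\ge n^{-(\gamma+\delta)/2}$ for infinitely many $n$. For a fixed integer $k>\gamma$,
$$
\xi_{nk}\ge2^{-k}P(X^2>n)-Cn^{-k}.
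$$
Apply (4.8) with an admissible $s>\gamma-1/4$. It gives $d_{nk}\ge cn^{1-\gamma-\delta}$, and hence $N_n\le Cn^{\gamma-2+\delta}$, for infinitely many $n$. Letting $\delta\to0$ completes the proof. $\blacksquare$

## References

Albrecher, H. and Teugels, J. L. (2007). Asymptotic analysis of a measure of variation. *Theory Probab. Math. Statist.* 74, 1–10.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation.* Cambridge University Press.

Chang, S. and Qi, Y. (2017). On tests for complete independence of normal random vectors. arXiv:1704.01673.

Chen, H., Pan, G. and Wang, C. (2026). Phase transition of Schott's statistic for high-dimensional heavy-tailed data. arXiv:2606.12943.

Chen, S. and Mudholkar, G. S. (1990). Null distribution of the sum of squared $z$-transforms in testing complete independence. *Ann. Inst. Statist. Math.* 42, 149–155.

Gao, J., Han, X., Pan, G. and Yang, Y. (2017). High dimensional correlation matrices: the central limit theorem and its applications. *J. R. Stat. Soc. B* 79, 677–693.

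Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press.

Heiny, J., Hu, X. and Seo, F. (2026). Non-Gaussian fluctuations for traces of squared sample correlation matrices in high dimensions. arXiv:2608.05871.

Mao, G. (2014). A new test of independence for high-dimensional data. *Statist. Probab. Lett.* 93, 14–18.

Pitman, E. J. G. (1937). Significance tests which may be applied to samples from any populations. II. The correlation coefficient test. *Suppl. J. R. Stat. Soc.* 4, 225–232.

Schott, J. R. (2005). Testing for complete independence in high dimensions. *Biometrika* 92, 951–956.

Sidel'nikov, V. M. (1974). New bounds for densest packing of spheres in $n$-dimensional Euclidean space. *Math. USSR Sbornik* 24, 147–157.

Zhao, P., Wang, H. and Feng, L. (2026). Rank-based tests for mutual independence of high-dimensional random vectors via $L_q$ norm. arXiv:2605.25380.

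Zinger, A. A. and Linnik, Yu. V. (1964). On a characteristic property of the normal law. *Theory Probab. Appl.* 9, 624–626.
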